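# The Communication Cost of Sparse Log-Contrast Regression on a Chain of Machines

Claude

*Autonomous unpublished manuscript*

## Abstract

A chain of machines is often proposed as a communication-efficient replacement for the master-worker architecture. We determine how many bits a chain needs for sparse log-contrast regression. Each of $K$ machines holds $n$ observations of a logistic-normal composition with $p$ parts and known, well-conditioned covariance. The coefficient vector is $s$-sparse, $2\le s\le p/24$, and its norm and the unknown noise level are at most one. Fix $\tau$ with $s\tau^2$ small, and put $m=1/(n\tau^2)$.

If $m$ exceeds $(\log K)^4$ and a constant, every protocol on the chain, however interactive, sends $\Omega(pm\log m)$ bits to reach squared error $s\tau^2$. It sends $\Omega(pm\log m\log s)$ bits to recover a support whose coefficients have size at least $\tau$. One pass along the chain attains both bounds when $n\le p$, $\log s\le m$, and $K$ is a constant factor above what pooled data require. Under these conditions a star saves a factor $\log m$, and the chain is, up to constants, the most expensive connected network. The main tool is a strong data processing inequality for chains.

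## 1. Introduction

The log-contrast model of Aitchison and Bacon-Shone (1984) relates a response to a composition $x=(x_1,\dots,x_p)$ through
$$y=\beta_0+\sum_{j=1}^p\beta_j\log x_j+\epsilon,\qquad \sum_{j=1}^p\beta_j=0.$$
Lin et al. (2014) introduced penalized estimation and variable selection for this model. Chao, Huang and Ma (2023) considered data spread over $K$ machines. They proposed one algorithm for a star with a master machine, and one for a chain, based on the group ADMM of Elgabli et al. (2020). They proved convergence of the chain algorithm, and left open its statistical guarantees and the design of more communication-efficient methods in high dimensions. Behind both questions is a more basic one. How much communication does any method on a chain need in order to match the pooled estimator?

Much is known when all messages reach a common center. Zhang et al. (2013) and Garg et al. (2014) proved lower bounds that grow linearly with the dimension. Braverman et al. (2016) showed, by a distributed data processing inequality, that this growth persists under sparsity, with bounds that are tight for sparse Gaussian means up to logarithms. Acharya et al. (2022) found the exact order for interactive estimation of sparse Bernoulli means. Steinhardt and Duchi (2015) proved a related bound for sparse regression with limited memory. None of these lower bounds distinguishes a chain from a star.

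Topology has mainly been studied for the computation of sums. Su and El Gamal (2010) and Xu and Raginsky (2017) developed bounds based on cuts. Yang et al. (2017) showed that distortion accumulates along trees, which improves the cut-set bound at very small distortion. The closest lower bounds to ours come from data streams. Braverman, Garg and Woodruff (2020) proved that computing the majority of $K$ random bits takes $\Omega(\log K)$ bits of memory. Braverman et al. (2024) extended this to several passes and to many independent streams.

Sparse regression on a chain differs from these problems in three ways. A protocol need not compute any prescribed sum: it may examine each component on a short, data-dependent stretch of the chain and then discard it. The cost must be charged to the components whose coefficients are zero. Finally, machines may talk in both directions and remember everything they have heard.

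In this paper we determine the cost up to constant factors. Let $n$ be the local sample size, $s$ the sparsity and $\tau$ the size of a coefficient that we wish to resolve. Then $m=1/(n\tau^2)$ is the number of machines needed to resolve one given coefficient. The results are as follows.

| Task | Machines needed | Bits on a chain | Bits on a star |
|---|---|---|---|
| Squared error $s\tau^2$ | $\Theta(m\log(p/s))$ | $\Theta(pm\log m)$ | $O(pm)$ |
| Exact support, coefficients at least $\tau$ | $\Theta(m\log p)$ | $\Theta(pm\log m\log s)$ | $O(pm\log s)$ |

They hold for logistic-normal covariates with known, well-conditioned covariance, bounded signal and unknown bounded noise level, with $s\le p/24$ and $s\tau^2$ small. The lower bounds require $m$ to exceed $(\log K)^4$ and a constant. The upper bounds require $n\le p$ and, for selection, $\log s\le m$.

The lower bounds rest on a new inequality. Suppose each machine's data carry divergence about $1/m$ between two hypotheses. Under a tail condition, one bit on a chain then buys only $O(1/(m\log m))$ divergence at the output, against order $1/m$ on a star. The reason is that evidence must leave stretches of the chain of every length, and different lengths cannot share the same bits.

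We borrow the idea of telescoping information along a stream from Braverman, Garg and Woodruff (2020) and Braverman et al. (2024). The use of information measured under the null hypothesis follows Bar-Yossef et al. (2004) and Braverman et al. (2016). The new step is a recursion over lengths that turns this information into a bound for testing. Our algorithm adapts stagewise elimination (Haupt et al., 2011; Acharya et al., 2022) to the chain.

Section 2 sets up the model and the class of protocols. Section 3 describes the algorithm, Section 4 states the results, and Section 5 discusses their limits. The proofs are in the appendices.

## 2. A General Framework

Throughout, $\log$ has base two. Entropy $H$, mutual information $I$ and Kullback–Leibler divergence $D$ are in nats. Positive constants $c,C,C_0,C_1$ depend only on the number $\kappa$ introduced below, and $c,C$ may change from line to line.

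### 2.1 Distributed Sparse Regression with Compositional Covariates

Each of the machines $\mathscr M_0,\dots,\mathscr M_{K-1}$ holds $n$ observations, and all observations are independent. As in the simulations of Lin et al. (2014) and Chao et al. (2023), the compositions are logistic-normal:
$$x_j=\frac{e^{\delta_j}}{\sum_{l}e^{\delta_l}},\qquad \delta\sim N_p(\nu,\Sigma),\qquad \kappa^{-1}I_p\preceq\Sigma\preceq\kappa I_p.$$
The parameters $\nu$ and $\Sigma$ are known. Let $\Pi=I_p-\mathbf 1\mathbf 1^\top/p$. The centered log-ratio vector $z=\Pi(\log_e x-\nu)$ determines $x$, and $z\sim N(0,\Gamma)$ with $\Gamma=\Pi\Sigma\Pi$. The response is
$$y=z^\top\beta+\epsilon,\qquad \mathbf 1^\top\beta=0,\quad \|\beta\|_0\le s,\quad\|\beta\|_2\le1,\tag{1}$$
where $\epsilon\sim N(0,\sigma^2)$ is independent of $z$. Both $\beta$ and $\sigma\le 1$ are unknown.

Given $s$ and $\tau>0$, machine $\mathscr M_0$ must solve one of two tasks, with probability at least $3/4$ for every admissible $(\beta,\sigma)$.

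- **Estimation.** Output $\widehat\beta$ with $\|\widehat\beta-\beta\|_2^2\le s\tau^2$.
- **Selection.** Output the support of $\beta$, given that every nonzero coefficient has absolute value at least $\tau$.

To treat them together, put
$$m=\frac1{n\tau^2},\qquad \lambda=\begin{cases}1&\text{for estimation},\\ \log s&\text{for selection},\end{cases}\qquad K_*=m\Big(\lambda+\log\frac ps\Big).$$
We use the following conditions.

- **(A1)** $2\le s\le p/24$ and $s\tau^2\le 1/(30\kappa^2)$.
- **(A2)** $m\ge\max\{C_0,(\log K)^4\}$, where $C_0$ is sufficiently large.
- **(A3)** $n\le p$ and $m\ge\max\{2,\lambda\}$.

### 2.2 Protocols and Their Cost

In the *chain*, $\mathscr M_k$ is linked to $\mathscr M_{k+1}$ for each $k$. In the *star*, every other machine is linked to $\mathscr M_0$. The *input* $X_k$ of $\mathscr M_k$ consists of its data and private random coins. There is also a public random coin.

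A protocol has any finite number of steps. At step $t$, a prescribed machine sends a binary word $M_t$ to a prescribed neighbor. The word is a function of the sender's input, the public coin and the words it has received. Words may be empty, so the actual order of speaking can depend on the data. We require only that the receiver can tell where a word ends: given what it knows, the possible words form a prefix-free set. Without such a rule, silence would carry information at no cost.

The *cost* $B$ is the expected total length of all words, maximized over admissible $(\beta,\sigma)$. Computation and local memory are free. Any finite-precision implementation of the chain algorithm of Chao et al. (2023), run for finitely many rounds, is a protocol in this sense.

For a set $A$ of machines, the *view* $\mathcal V_t(A)$ consists of the public coin, the inputs of $A$, and all words sent or received in $A$ before step $t$. We write $\mathcal V(A)$ for the final view. The output is a function of $\mathcal V(\{0\})$.

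## 3. A Decentralized Algorithm

### 3.1 Staggered Screening

Machine $\mathscr M_k$ computes $n^{-1/2}\sum_{i=1}^n\Gamma^+z_{ki}y_{ki}$, where $\Gamma^+$ is the pseudoinverse. It rounds each coordinate independently to one of the two adjacent integers, preserving its mean. The result $w_k\in\mathbb Z^p$ has expectation $\theta=\sqrt n\,\beta$.

Let $m_0=\lceil C_1\lambda m\rceil$ with $C_1$ large, and let $\ell$ be the least integer with $2^\ell\ge2+\lambda^{-1}\log(p/s)$. Then $m_02^\ell\le CK_*$. Divide the components into $G$ *cohorts* of size at most $q=\lceil p/G\rceil$. The algorithm visits $\mathscr M_{K_0},\dots,\mathscr M_1$ in this order, where $K_0=m_0(G+2^\ell)$. These machines are grouped into *periods* of $m_0$ consecutive machines.

**Algorithm 1** (staggered screening).

1. Cohort $g$ enters at the start of period $g$. Its components are alive, and each has a counter equal to zero.
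2. The cohort passes through stages $i=0,\dots,\ell-1$, where stage $i$ lasts $2^i$ periods. Each machine $\mathscr M_k$ adds $w_{kj}$ to the counter of every living component $j$.
3. At the end of stage $i$, a component is deleted if its counter has absolute value below $m_02^i/(8\sqrt m)$. The remaining counters of the cohort are reset to zero.
4. Stage $\ell$ lasts one period and deletes nothing. Its counters are then frozen and forwarded.
5. For selection, $\mathscr M_0$ outputs the living components. For estimation, it sets $\widehat\beta_j$ to the counter divided by $m_0\sqrt n$ if $j$ is alive, and to zero otherwise.

### 3.2 Encoding of the Messages

Each machine sends one word, describing the living components and their counters. Put
$$\pi_i=2^{-5\lambda(2^i-1)},\qquad \varpi_i=\tfrac12\max\{\pi_i,s/p\}.$$
We use the Shannon code for the following product distribution. A component in stage $i$ is alive with probability $\varpi_i$, and its counter then equals $a\in\mathbb Z$ with probability proportional to $(1+|a|)^{-2}$. Frozen components count as being in stage $\ell$. The schedule is fixed, so both ends of a link know the code.

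## 4. Communication Analysis

We first present two lemmas about arbitrary protocols on the chain, with $K\ge2$. Let the inputs be independent under a law $P$. Put $r_0=\lceil40\ln K\rceil$ and $r_j=16^jr_0$. For $u\ge1$, define
$$A_{j,u}=\{u,\dots,u+r_j-1\}\cap\{1,\dots,K-1\}.$$
For $j\ge1$, the *middle* of this interval is
$$A^\circ_{j,u}=A_{j,u}\setminus\big(A_{j-1,u}\cup A_{j-1,\,u+r_j-r_{j-1}}\big).$$
Let $W_k$ be a function of $X_k$, and write $W_A=(W_k)_{k\in A}$. With all informations computed under $P$, set
$$U_j=\sum_uI\big(W_{A_{j,u}};\mathcal V(A_{j,u}^c)\big),\qquad U_j^\circ=\sum_uI\big(W_{A^\circ_{j,u}};\mathcal V(A_{j,u}^c)\big).$$
For an integer $J\ge1$, define
$$\mathcal I(W)=U_0+\sum_{j=1}^J\Big(U_j^\circ+\frac{U_j}J\Big).$$

The first lemma says that the $J$ lengths together cost no more than a constant times the communication.

**Lemma 1.** *$\mathcal I(W)$ is at most three times the expected number of bits sent under $P$.*

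The second says that a test must pay at every length. Let $Q$ have density $\prod_k\Lambda_k$ with respect to $P$, where $\Lambda_k$ is a positive function of $W_k$ with mean one. Write $\Lambda_A=\prod_{k\in A}\Lambda_k$ and $\xi_A=\ln\Lambda_A-E_P\ln\Lambda_A$.

**Lemma 2.** *Suppose that $\gamma>0$ satisfies $\gamma r_Jr_0^2J\le1$, and that for every interval $A$ of machines,*
$$\ln E_Pe^{t\xi_A}\le\tfrac12\gamma t^2\max\{|A|,r_0\}\qquad\text{for }|t|\le\gamma^{-1/2}.\tag{2}$$
*Then the laws $P^{\rm out}$ and $Q^{\rm out}$ of $\mathcal V(\{0\})$ satisfy*
$$D(P^{\rm out}\|Q^{\rm out})\le C\Big(\frac{\gamma}{J}\,\mathcal I(W)+\gamma r_J+\frac1K\Big).$$

Applying these lemmas to about $p/2$ log-ratios at once, with $J$ of order $\log m$, gives the main result.

**Theorem 4.1.** *Assume (A1) and (A2). If a protocol on the chain solves the estimation or selection task, then*
$$K\ge cK_*\qquad\text{and}\qquad B\ge c\,\lambda\,p\,m\log m.$$

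**Theorem 4.2.** *Assume (A1), (A3) and $K\ge CK_*$. Either task can be solved as follows.*

1. *On the chain, in one pass, with expected load on each link at most*
$$C\Big(\frac{\lambda pm\log m}{K}+s\log\frac{pm}s\Big).$$
2. *On every connected network, including the chain, with $B\le C\lambda pm\log m$.*
3. *On the star, with $B\le C\lambda pm$.*

The lower bound carries over to two other settings.

**Corollary 4.3.** *Assume (A1).*

1. *Suppose a connected network has at most $w$ machines at each distance from $\mathscr M_0$, and (A2) holds with $m/w$ in place of $m$. Then either task requires $B\ge c\lambda p(m/w)\log(m/w)$. This covers rings, where $w=2$.*
2. *Suppose an algorithm solves either task by reading $N$ observations in $k$ passes with $b$ bits of memory, and $\tau^{-2}\ge\max\{C_0,(\log N)^4\}$. Then $Nkb\ge c\lambda p\,\tau^{-2}\log(1/\tau)$.*

**Remark.** Let $K$ and $s$ be fixed positive powers of $p$, with $s$ a power less than one. Suppose $n\le p$ and $s\log p=o(nK)$. Take $\tau^2=C\log p/(nK)$, which is the best order attainable with pooled data. On the chain, estimation then costs $\Theta(pK)$ bits and selection costs $\Theta(pK\log p)$ bits. So for selection, the average link must carry as much as a dense vector with order $\log p$ bits per entry, although the answer is sparse. On the star, $O(1)$ bits per entry suffice on average.

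## 5. Concluding Remarks

Under (A1)–(A3), and with enough machines, the chain is a most expensive connected network for sparse log-contrast regression, up to constants. Interaction cannot remove the factor $\log m$ that separates it from the star. The chain does retain an advantage in load: by Theorem 4.2, one pass spreads the traffic evenly, down to a floor of order $s\log(pm/s)$ bits per link.

Several questions remain. We do not determine the leading constants, the cost when $m<(\log K)^4$, or the cost on each individual network. The algorithm uses the known covariance and a bounded signal. The lower bound uses the fact that the noise level is not known exactly. Finally, the loads in Theorem 4.2 are expectations, so we do not claim that the memory bound in Corollary 4.3 is attained with a fixed amount of memory.

## Appendix A

**Proof of Lemma 1.** By data processing we may take $W_k=X_k$. For a set $A$ that does not contain the receiver of step $t$, put
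$$h_t(A)=H\big(M_t\mid\mathcal V_t(A^c)\big).$$
This quantity increases with $A$. By the prefix-free property, it is at most the expected length $E|M_t|$.

Let $A'\subset A$. Initially the view of $A^c$ is independent of $X_{A'}$. It gains information only at steps that *leave* $A$, meaning that the sender is in $A$ and the receiver is not. The chain rule gives
$$I\big(X_{A'};\mathcal V(A^c)\big)=\sum_{t\text{ leaves }A}I\big(X_{A'};M_t\mid\mathcal V_t(A^c)\big)\le\sum_{t\text{ leaves }A}\big(h_t(A)-h_t(A\setminus A')\big).\tag{3}$$
The inequality holds because $\mathcal V_t(A^c\cup A')$ contains both $\mathcal V_t(A^c)$ and $X_{A'}$.

Fix $t$ and $j$. Step $t$ leaves at most one of the intervals $A_{j,u}$, since the sender must be its endpoint on the side of the receiver. Call this interval $A_j$ when it exists. Taking $A'=A$ in (3) shows that $U_j\le\sum_tE|M_t|$ for each $j$.

If $i<j$ and both intervals exist, then $A_i$ lies within the $r_{j-1}$ machines of $A_j$ nearest to the link. Hence $A_i\subset A_j\setminus A_j^\circ$. By monotonicity of $h_t$, the sum over existing intervals telescopes:
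$$\sum_{j\ge1}\big(h_t(A_j)-h_t(A_j\setminus A_j^\circ)\big)\le E|M_t|.$$
By (3), $\sum_jU_j^\circ\le\sum_tE|M_t|$. Adding the three bounds proves the lemma. ∎

**Proof of Lemma 2.** All expectations are under $P$.

*Step 1: two estimates for conditional means.* Fix $r\in\{r_0,\dots,r_J\}$ and put $a^2=\gamma r$. Then $a^2\le1/4$, $a^2r_0\le1$ and $\gamma\le1/16$. Let $A$ be an interval with $|A|\le r$. Since $E\Lambda_A=1$, condition (2) at $t=1$ gives
$$\Lambda_A=e^{\xi_A-d_A},\qquad 0\le d_A\le a^2/2.$$
Define the centered remainder $Z_A=\Lambda_A-1-\xi_A$ and the event $\mathcal E=\{|\xi_A|>a\sqrt{r_0}\}$. Outside $\mathcal E$, Taylor expansion gives $|Z_A|\le Ca^2r_0$.

Condition (2) at $t=\pm\sqrt{r_0}/a$ gives $P(\mathcal E)\le2e^{-r_0/2}\le 2K^{-20}$. At $t=\pm4$ it bounds the fourth moments of $\xi_A$ and $Z_A$ by a constant. By Cauchy–Schwarz,
$$E\big[(\xi_A^2+Z_A^2)1_{\mathcal E}\big]\le CK^{-10}.$$

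We claim that, for any view $\mathcal F$,
$$E\big(E[\xi_A\mid\mathcal F]\big)^2\le4a^2I(W_A;\mathcal F)+CK^{-10},\tag{4}$$
$$E\big(E[Z_A\mid\mathcal F]\big)^2\le Ca^4r_0^2\,I(W_A;\mathcal F)+CK^{-10}.\tag{5}$$
Let $\Delta$ be the divergence of the conditional law of $W_A$ given $\mathcal F$ from its unconditional law, so that $E\Delta=I(W_A;\mathcal F)$. The variational formula for divergence gives
$$tE[\xi_A\mid\mathcal F]\le\Delta+a^2t^2/2,\qquad |t|\le\gamma^{-1/2}.$$
Where $\Delta\le r_0/2$, the choice $t=\pm\sqrt{2\Delta}/a$ is allowed and yields $(E[\xi_A\mid\mathcal F])^2\le2a^2\Delta$. Where $\Delta>r_0/2$,
$$(E[\xi_A\mid\mathcal F])^2\le2a^2r_0+2E[\xi_A^21_{\mathcal E}\mid\mathcal F]\le4a^2\Delta+2E[\xi_A^21_{\mathcal E}\mid\mathcal F].$$
This proves (4). For (5), split $Z_A$ into the centered versions of $Z_A1_{\mathcal E^c}$ and $Z_A1_{\mathcal E}$. Apply Pinsker's inequality to the first, which is bounded, and Jensen's inequality to the second.

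*Step 2: divergence is additive over intervals.* Fix $1\le j\le J$, put $r=r_j$, and choose $u_0\in\{1,\dots,r\}$. Partition the chain into the initial interval $A_*=\{0,\dots,u_0-1\}\cap\{0,\dots,K-1\}$ and the nonempty intervals $A_{j,u}$ with $u\equiv u_0\pmod r$. Let $\mathcal G$ be generated by the public coin, $X_{A_*}$, and the words sent between different parts. It contains $\mathcal V(\{0\})$.

Fix the public coin. By induction on the steps, the event that the words between parts take given values is an intersection of events, each depending on the inputs of one part only. Thus the inputs of the parts $A\ne A_*$ are independent given $\mathcal G$. The view $\mathcal V(A^c)$ is generated by $\mathcal G$ and the inputs of the other parts. Therefore
$$L_A:=E[\Lambda_A\mid\mathcal G]=E[\Lambda_A\mid\mathcal V(A^c)],$$
and the density of $Q$ on $\mathcal G$ is $\Lambda_{A_*}\prod_{A\ne A_*}L_A$. It follows that
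$$D(P^{\rm out}\|Q^{\rm out})\le\frac{\gamma r}2+\sum_{A\ne A_*}E[L_A-1-\ln L_A].\tag{6}$$

Write $Y_A=E[\xi_A\mid\mathcal V(A^c)]$ and $V(A)=EY_A^2$. Where $L_A\ge1/2$, we have $L_A-1-\ln L_A\le(L_A-1)^2$. Where $L_A<1/2$, Jensen's inequality gives
$$\ln2<-\ln L_A\le d_A-Y_A\le\tfrac18-Y_A.$$
There $|Y_A|\ge1/2$ and $L_A-1-\ln L_A\le3Y_A^2$. Since $L_A-1=Y_A+E[Z_A\mid\mathcal V(A^c)]$, estimate (5) gives
$$E[L_A-1-\ln L_A]\le5V(A)+C\gamma^2r^2r_0^2\,I(W_A;\mathcal V(A^c))+CK^{-10}.$$

Put $F_j=r_j^{-1}\sum_uV(A_{j,u})$. Average (6) over $u_0$ and use $\gamma r_jr_0^2\le1/J$. For each $1\le j\le J$, this gives
$$D(P^{\rm out}\|Q^{\rm out})\le C\Big(F_j+\frac{\gamma U_j}J+\gamma r_J+K^{-9}\Big).\tag{7}$$

*Step 3: recursion over lengths.* Split $\xi_{A_{j,u}}$ into the contributions of the middle and the two end intervals. If $A'\subset A$, then $\mathcal V(A^c)\subset\mathcal V(A'^c)$. So conditioning the contribution of an end interval $A'$ on $\mathcal V(A_{j,u}^c)$ gives second moment at most $V(A')$. Applying (4) to the middle, we obtain
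$$V(A_{j,u})\le3V(A_{j-1,u})+3V(A_{j-1,u+r_j-r_{j-1}})+12\gamma r_j\,I\big(W_{A^\circ_{j,u}};\mathcal V(A_{j,u}^c)\big)+CK^{-10}.$$
Sum over $u$ and divide by $r_j=16r_{j-1}$:
$$F_j\le\tfrac38F_{j-1}+12\gamma U_j^\circ+CK^{-9}.$$
Also $F_0\le4\gamma U_0+CK^{-9}$ by (4). Summing the recursion yields
$$\sum_{j=1}^JF_j\le C\gamma\Big(U_0+\sum_{j=1}^JU_j^\circ\Big)+CJK^{-9}.$$
Averaging (7) over $j=1,\dots,J$ completes the proof. ∎

## Appendix B

We use one published inequality (Chen, Dafnis and Paouris, 2015, Theorem 1). Let $G_1,\dots,G_h$ be jointly Gaussian vectors, each standard normal, whose joint covariance is at most $\eta I$. Then, for nonnegative functions $f_j$,
$$E\prod_jf_j(G_j)\le\prod_j\big(Ef_j(G_j)^\eta\big)^{1/\eta}.$$
Given $\mathcal F$, take $f_j^\eta$ to be the conditional density of $G_j$ relative to its unconditional law. The right side is then one, and the variational formula for divergence gives
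$$\sum_jI(G_j;\mathcal F)\le\eta\,I(G_1,\dots,G_h;\mathcal F).\tag{8}$$

**Proof of Theorem 4.1.**

*Step 1: the hypotheses.* Put $p'=\lfloor p/2\rfloor$, $s'=\lfloor s/2\rfloor$ and $\rho^2=60\kappa\tau^2$. By (A2), $\rho\le1/4$.

For $j\le p'$, let $a_j$ have entries $\alpha_j$ and $-\alpha_j$ in positions $2j-1$ and $2j$, and zeros elsewhere. Choose $\alpha_j>0$ so that $g_j=a_j^\top z$ has unit variance. Then $\kappa^{-1}\le\|a_j\|_2^2\le\kappa$, and the covariance of $(g_1,\dots,g_{p'})$ is at most $\kappa^2I$.

For $T\subset\{1,\dots,p'\}$, put $\beta_T=\rho\sum_{j\in T}a_j$. When $|T|=s'-1$ and $j\notin T$, define
$$P_T:\ \beta=\beta_T,\ \sigma^2=1;\qquad\qquad Q_{T,j}:\ \beta=\beta_{T\cup\{j\}},\ \sigma^2=1-\rho^2.$$
Both are admissible for both tasks. Indeed, the coefficients sum to zero, the squared norm is at most $\kappa\rho^2s'\le1$, and nonzero entries have size at least $\rho/\sqrt{2\kappa}\ge\tau$.

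Choose $T$ uniformly, and then $j$ uniformly outside $T$. Equivalently, $S=T\cup\{j\}$ is uniform and $j$ is uniform in $S$. Note that $Q_{T,j}$ depends only on $S$. Let $\overline D$ be the average of $D(P_T^{\rm out}\|Q_{T,j}^{\rm out})$, and let $\overline D'$ be the average with the arguments reversed.

*Step 2: a successful protocol separates the hypotheses.* From the output we form a set $\widehat S$ of pairs. For estimation, it contains the $j$ with $\langle\widehat\beta,a_j\rangle/\|a_j\|_2^2\ge\rho/2$. For selection, it contains the pairs whose two components are both selected. In either case we replace it by the empty set if it has more than $2s'$ elements.

The vectors $a_j$ are orthogonal. So when estimation succeeds, at most $4\kappa s\tau^2/\rho^2=s/15\le s'/5$ pairs are misclassified. For both tasks, the averaged probability of $\{j\in\widehat S\}$ under $Q_{T,j}$ is therefore at least $3/5$. Under $P_T$ it is at most
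$$\frac{2s'}{p'-s'+1}\le\frac{48s}{23p}<\frac1{10}.$$

If an event has probabilities $a$ and $b$ under two laws, their divergence is at least $2(a-b)^2$. It is also at least $a\ln(1/b)-H(a)$, where $H(a)$ is the binary entropy. Hence
$$\overline D\ge\tfrac12,\qquad \overline D'\ge\tfrac35\ln\frac{23p}{48s}-\ln2\ge\tfrac15\ln\frac ps.$$

For selection, consider also the event that the output is the support of $\beta_T$. Under $P_T$ it has probability at least $3/4$. For fixed $S$, the $s'$ events corresponding to $j\in S$ are disjoint failures under $Q_{T,j}$. Their averaged probability is thus at most $1/(4s')$, and
$$\overline D\ge\tfrac34\ln(4s')-H(3/4)\ge c\log s.$$
For both tasks, then,
$$\overline D\ge c\lambda,\qquad\overline D'\ge c\log(p/s).\tag{9}$$

*Step 3: the number of machines.* Fix $T$ and $j$, and write $\epsilon=y-z^\top\beta_T$ under both laws. This variable is standard normal under both. The log-likelihood ratio of one observation is
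$$-\tfrac12\ln(1-\rho^2)-\frac{\rho^2g_j^2-2\rho g_j\epsilon+\rho^2\epsilon^2}{2(1-\rho^2)}.\tag{10}$$
The divergence of one observation, in either direction, is at most $2\rho^2$. So $\overline D$ and $\overline D'$ are at most $2nK\rho^2=120\kappa K/m$. With (9), this gives $K\ge cK_*$. In particular $K\ge cm$, so $K$ is large.

*Step 4: conditioning on the residuals.* The array $\boldsymbol\epsilon$ of all residuals has the same law under $P_T$ and $Q_{T,j}$. Hence $D(P_T^{\rm out}\|Q_{T,j}^{\rm out})$ is at most the expected divergence conditional on $\boldsymbol\epsilon$.

Given $T$ and $\boldsymbol\epsilon$, the protocol is a chain protocol whose independent inputs are the covariates and private coins. Let $B(T,\boldsymbol\epsilon)$ be its conditional expected length under $P_T$, whose mean is at most $B$. By (10), the likelihood ratio at machine $k$ depends only on $W_k^j$, the vector of its $n$ values of $g_j$.

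Call $\boldsymbol\epsilon$ *regular* if every interval of at most $r_0$ machines has residual sum of squares at most $2nr_0$. The bound $P(\chi_d^2>2d)\le e^{-0.15d}$ shows that regularity fails with probability at most $K^{-5}$. By (10), the conditional divergence is always at most $\rho^2\sum(1+\epsilon^2)$, summed over all observations. By Cauchy–Schwarz, irregular arrays contribute at most $3nK\rho^2K^{-5/2}\le1/K$ to its expectation.

Now let $\boldsymbol\epsilon$ be regular. Every interval $A$ then has residual sum of squares at most $4n\max\{|A|,r_0\}$. The conditionally centered version of (10) is
$$\frac{\rho\epsilon}{1-\rho^2}\,g_j-\frac{\rho^2}{2(1-\rho^2)}\,(g_j^2-1).$$
Use Cauchy–Schwarz and the bound $Ee^{t(g_j^2-1)}\le e^{2t^2}$ for $|t|\le1/4$. For $|t|\le1/\rho$, the logarithm of the moment generating function of this variable is at most
$$\frac{t^2\rho^2(\epsilon^2+\rho^2)}{(1-\rho^2)^2}.$$
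Summing over the observations in $A$ verifies (2) with
$$\gamma=10n\rho^2=600\kappa/m.$$

Take $J=\lfloor(\log m)/32\rfloor$. By (A2), $r_0\le29m^{1/4}$ and $16^J\le m^{1/8}$. Thus
$$\gamma r_Jr_0^2J\le Cm^{-1/8}\log m\le1,\qquad\gamma r_J\le Cm^{-1/2}.$$
Lemma 2 bounds the conditional divergence by
$$C\Big(\frac{\mathcal I(W^j)}{m\log m}+m^{-1/2}+\frac1K\Big).$$

*Step 5: summing over components.* All the quantities $\mathcal I(W^j)$ are computed under one law, namely $P_T$ given $\boldsymbol\epsilon$. Under this law, for any set $A$, the vectors $W_A^1,\dots,W_A^{p'}$ satisfy the assumptions of (8) with $\eta=\kappa^2$. Apply (8) to every term of $\mathcal I$, and then Lemma 1:
$$\sum_{j\notin T}\mathcal I(W^j)\le\kappa^2\,\mathcal I(X)\le3\kappa^2B(T,\boldsymbol\epsilon).$$
There are at least $23p/48$ indices outside $T$. Averaging over $j$, $\boldsymbol\epsilon$ and $T$, and using $K\ge cm$, gives
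$$\overline D\le\frac{CB}{pm\log m}+Cm^{-1/2}.$$
For large $C_0$, the last term is less than half of the bound $c\lambda$ in (9). Therefore $B\ge c\lambda pm\log m$. ∎

**Proof of Corollary 4.3.** For part 1, merge the machines at each distance from $\mathscr M_0$. Links join only equal or consecutive distances, so the protocol becomes a chain protocol of no greater cost. Give each merged machine extra observations, which it ignores, until it has $wn$. Theorem 4.1 applies with $m/w$ in place of $m$.

For part 2, place one observation on each of $N$ machines. Simulate a pass by forwarding the memory towards $\mathscr M_0$, and return the memory to the far end between passes. This uses at most $2Nkb$ bits. Apply Theorem 4.1 with $n=1$. ∎

## Appendix C

**Proof of Theorem 4.2.**

*Step 1: accuracy.* The variables $(\Gamma^+z)_j$ and $y$ are centered Gaussian with bounded variance, so their product is sub-exponential with norm at most $C$. Given the data, rounding errors are independent, centered and bounded by one. Let $\overline w_j$ be the average of $w_{kj}$ over $h$ machines. Bernstein's and Hoeffding's inequalities give
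$$\operatorname{Var}(\overline w_j)\le C/h,\qquad P(|\overline w_j-\theta_j|\ge x)\le4e^{-chx^2}\quad(0<x\le1).\tag{11}$$
For large $C_1$, a deviation of at least $1/(8\sqrt m)$ in stage $i<\ell$ has probability at most $2^{-5\lambda2^i}$. The stages of a component use disjoint sets of machines. A component with zero coefficient therefore reaches stage $i$ with probability at most $\pi_i$. By the choice of $\ell$, we have $\pi_\ell\le2^{-5\lambda}s/p$.

For selection, every nonzero $\theta_j$ has size at least $1/\sqrt m$. The probability of deleting one of them is at most $s\sum_i2^{-5\lambda2^i}\le2s^{-4}\le1/8$. The probability of retaining some zero coefficient is at most $p\pi_\ell\le s^{-4}\le1/16$. So selection succeeds with probability at least $3/4$.

For estimation, at most $2s$ components survive in expectation. Their final counters are independent of survival, so they contribute at most $Cs/m_0$ to $E\|\sqrt n\,\widehat\beta-\theta\|_2^2$. Deleted components with $|\theta_j|\le1/(4\sqrt m)$ contribute at most $s/(16m)$ in total. For a larger component, Chebyshev's inequality gives
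$$\theta_j^2\,P(j\text{ is deleted})\le\sum_i\frac{C}{m_02^i}\le\frac C{m_0}.$$
For large $C_1$, the total is at most $s/(4m)=ns\tau^2/4$. Markov's inequality gives success with probability at least $3/4$.

*Step 2: the length of one word.* Let $i(j)$ be the current stage of component $j$, and let $b_j$ be its counter. The code of Section 3.2 has length at most
$$1+\sum_{j\text{ entered}}2\varpi_{i(j)}+\sum_{j\text{ alive}}\Big(\log\frac1{\varpi_{i(j)}}+2+2\log(1+|b_j|)\Big).$$
At most $2^iq$ components are in stage $i<\ell$. The first sum is therefore at most $q\sum_i2^i\pi_i+2s\le C(q+s)$.

For a zero coefficient in stage $i<\ell$, the counter is independent of earlier survival and has second moment at most $Cm_02^i$. Since $\lambda\le m$, these components contribute in expectation at most
$$Cq\sum_i2^i\pi_i\Big(\log\frac2{\pi_i}+\log m+i\Big)\le Cq\log m.$$
At most $s$ zero coefficients are expected to be alive in stage $\ell$, and they contribute at most $Cs\log(pm/s)$.

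For a nonzero coefficient, $E|b_j|\le m_02^\ell(|\theta_j|+C)$. By (A3), $\|\theta\|_1\le s\sqrt{p/s}$ and $m_02^\ell\le Cm(m+\log(p/s))$. Jensen's inequality bounds the contribution of all nonzero coefficients by $Cs\log(pm/s)$. Thus each word has expected length at most
$$C\big(q\log m+s\log(pm/s)\big).\tag{12}$$

*Step 3: the three networks.* For part 1, take $G=\lfloor K/(2m_0)\rfloor$. Since $K\ge CK_*$, we have $K_0<K$ and $q\le1+C\lambda pm/K$. The claim follows from (12).

For part 2, take $G=2^\ell$, so that $K_0\le CK_*$. Choose a subtree with $K_0+1$ machines that contains $\mathscr M_0$, and walk around it, starting and ending at $\mathscr M_0$. Each other machine performs its update at the first visit and only forwards the state at later visits. The walk has $2K_0$ steps. By (12),
$$B\le C\lambda pm\log m+Cm\Big(\lambda+\log\frac ps\Big)s\log\frac{pm}s\le C\lambda pm\log m,$$
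where we used $s\log^2(p/s)\le Cp$.

For part 3, take $G=1$ and keep the counters at the center. In stage $i$, the center sends the set of living components to each of at most $m_02^i$ fresh machines. It uses the code of Section 3.2 without counters. Each machine returns its values $w_{kj}$ for those components, using the same code for integers.

A single $w_{kj}$ with $\theta_j=0$ costs $O(1)$ bits in expectation. Those with $\theta_j\ne0$ cost $O(s\log(p/s))$ bits together. Hence
$$B\le C\sum_{i=0}^{\ell}m_02^i\Big(p\,\pi_i\log\frac2{\pi_i}+s\log\frac ps\Big)\le C\lambda pm+CK_*\,s\log\frac ps\le C\lambda pm.\qquad∎$$
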